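# Optimal Robust Policies in Continuous Control via an Equalizer Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal robust policy (ORP) is a single policy that performs best under worst-case observation attacks however the process is started. An ORP need not exist, and the available existence theorem requires that the adversary be unable to change the optimal action. This excludes continuous control, where arbitrarily small attacks change it. We prove that ORPs can exist there nonetheless. Suppose that the problem is smooth and that its most damaging attack direction is unique up to sign. Then, for attack budget $\epsilon$ and every $N$, one deterministic stationary policy is within $O(\epsilon^N)$ of the best randomized history-dependent policy, uniformly over regular initial distributions. For $\ell_\infty$ and other polyhedral attacks, the error is exactly zero for all small $\epsilon$, provided that mistakes are asymmetrically costly and the noise tails are not too light. The ORP solves a new equalizer Bellman equation, which involves no beliefs. Unless an explicit coefficient vanishes, it differs from the Bellman optimal policy, gaining order $\epsilon^3$ under attack and giving up order $\epsilon^4$ without attack. In linear-quadratic-Gaussian control, the Bellman optimal policy is an ORP up to an exponentially small, dimension-free error, and the exponent is sharp.

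## 1. Introduction

Reinforcement learning agents can be misled by small perturbations of their observations. Zhang et al. (2020) modeled this threat as a state-adversarial Markov decision process (SA-MDP) and showed that the basic guarantees of MDP theory fail in it. Randomization can be necessary, and no stationary policy need be best from every start. Kaplowitz et al. (2026) extended the non-existence result to history-dependent policies and showed that memory can strictly help. In general, one must therefore solve a partially observable game for each initial distribution.

Li et al. (2024, 2025) asked when an optimal robust policy (ORP) does exist, and whether it agrees with the Bellman optimal policy. They answered both questions within their intrinsic state-adversarial MDP (ISA-MDP), where perturbations must preserve the optimal action. With finitely many actions, this restriction matters only near decision boundaries. With continuous actions, as in their MuJoCo experiments, or with an entropy bonus, it can fail at every state.

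In this paper, we answer both questions for a class of problems in which the intrinsic restriction fails everywhere. The mechanism is different from that of the ISA-MDP. With a continuous action, the agent can make two opposite attacks exactly equally damaging. The adversary may then mix them at no cost, and a suitable mixture erases everything the agent knew about which attack is being used. Consequently, neither the initial distribution nor the history has any value to the agent.

**Contributions.**

- We introduce the equalizer Bellman equation and prove that a deterministic stationary ORP exists to every order in $\epsilon$, for both Euclidean and polyhedral attacks (Theorem 3).
- We prove that an exact ORP exists for all small $\epsilon$ under an explicit asymmetry condition and a tail condition (Theorem 4). These hypotheses hold for generic smooth entropy-regularized MDPs on a circle with at least three actions (Corollary 5).
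- We compute the price of robustness and the gap between the ORP and the Bellman optimal policy (Theorem 6).
- We give a sharp nonasymptotic bound for linear-quadratic-Gaussian (LQG) control, and show that the condition on the attack direction cannot be dropped (Theorem 7 and Proposition 8).

## 2. Related Work

**Optimal Robust Policies.** The closest work is that of Li et al. (2024, 2025). Li et al. (2026) study policy optimization within the same ISA-MDP. Zhang et al. (2021) use recurrent policies against observation attacks, and Kaplowitz et al. (2026) compute approximate history-dependent equilibria for a fixed initial distribution. To our knowledge, earlier existence theorems for an ORP concern only adversaries that cause the optimal agent no loss.

**Robust Regression and Control.** Xing et al. (2021) and Dohmatob and Scetbon (2023) determine when the natural predictor is optimal or nearly optimal under attack among linear predictors. Peng and Yang (2024) identify the ideal robust regression function for a supremum loss, in which no input distribution appears. Lee et al. (2023) study linear-quadratic control against power-bounded disturbances, and Taşkesen et al. (2023) prove that linear policies are optimal under Wasserstein ambiguity about the noise law. Our adversary sees the state and has a hard budget at every step, and our competitors are arbitrary policies.

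**Techniques.** Pairing inputs that can produce the same observation is the idea behind transport lower bounds for adversarial classification (Bhagoji et al., 2019; Pydi and Jog, 2020). Using indifference to make beliefs irrelevant is the idea behind belief-free equilibria (Ely et al., 2005). Our passage from approximate to exact solutions uses Newton's method with an exponential dichotomy (Coppel, 1978).

## 3. Preliminaries

**Markov Decision Process (MDP).** The state space $\mathcal S$ is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The action space $\mathcal A\subset\mathbb R^m$ is Borel, the transition kernel $\mathbb P$ has densities, and $\gamma\in[0,1)$. Let $V^*$, $Q^*$ and $\pi^*$ be Bellman optimal, and let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. We write $\mu W=\int W\,d\mu$.

**State-adversarial Markov Decision Process (SA-MDP).** At time $t$, an adversary $\nu$ that knows the policy, the past and the state $s_t$ presents an observation $o_t\in B_\epsilon(s_t)=s_t+\epsilon K$. Unless stated otherwise, $K$ is the Euclidean unit ball or a polytope with $K=-K$, possibly of lower dimension. The agent draws $a_t$ using $o_t$ and its own past. Once the past is fixed, it thus uses a kernel $k(da|o)$, which we call a *decision rule*. The robust regret from the initial distribution $\mu$ is

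$$R_\mu(\pi)=\sup_\nu\mathbb E\sum_{t\ge0}\gamma^t\Delta(s_t,a_t),\qquad R^*_\mu=\inf_\pi R_\mu(\pi).$$

For bounded rewards, and in standard linear-quadratic problems, telescoping gives $R_\mu(\pi)=\mu V^*-\inf_\nu V^{\pi\circ\nu}(\mu)$. Minimizing regret therefore maximizes the worst-case return.

**Definition 1 (Defect and ORP).** Fix a family $\mathcal P$ of densities containing every $\mathbb P(\cdot|s,a)$. The *defect* of $\pi$ is $\sup_{\mu\in\mathcal P}\,(R_\mu(\pi)-R^*_\mu)$. An *ORP* is a policy with defect zero.

The competitor in $R^*_\mu$ may be randomized, history-dependent and tailored to $\mu$. Taking $\mu=\mathbb P(\cdot|s,a)$ shows that a stationary ORP maximizes the worst-case $Q$-function at every $(s,a)$, as in Li et al. (2025). Point masses are excluded because an agent that knows $s_0$ would ignore its first observation.

We call $\mathcal P$ *regular* if its densities are smooth and

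$$\sup_{\mu\in\mathcal P}\int_{\mu>0}|D^j\mu/\mu|^k\,d\mu<\infty\qquad\text{for all }j,k\ge1.$$

Examples are the translates of a Gaussian, Student-$t$ or standard bump density.

## 4. Optimal Adversarial Robustness with Continuous Actions

In this section, we describe the problem class and introduce the equalizer Bellman equation. We then state the existence theorems and compare the ORP with $\pi^*$.

### 4.1 Smooth Problems with a Unique Worst Direction

**Assumption 1 (Smoothness).** There are $c_0,x_0>0$ such that the following hold.

- All derivatives of $\pi^*$ of order at least one are bounded, and $\pi^*(s)+x\in\mathcal A$ for $|x|\le x_0$.
- $\Delta(s,\pi^*(s))=0$ and $\Delta(s,a)\ge c_0\min\{|a-\pi^*(s)|^2,1\}$.
- On $\mathcal S\times\{|x|\le x_0\}$, the function $\tilde\Delta(s,x)=\Delta(s,\pi^*(s)+x)$ and the $L^1$-valued map $\mathbb P(\cdot|s,\pi^*(s)+x)$ are smooth and bounded together with all their derivatives.

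Put $H(s)=\tilde\Delta_{xx}(s,0)$, $J=D\pi^*$ and $G=J^\top HJ$. To leading order, a perturbation $\epsilon u$ costs the Bellman optimal policy $\epsilon^2u^\top Gu/2$.

**Assumption 2 (Unique Worst Direction).** There is $c_1>0$ such that one of the following holds.

- $K$ is a polytope with a vertex $v$ such that $v^\top G(s)v\ge c_1+u^\top G(s)u$ for all $s$, whenever $u=0$ or $u$ is a vertex other than $\pm v$.
- $K$ is the Euclidean ball and $d\ge2$. The top eigenvalue of $G(s)$ exceeds the second by at least $c_1$, and a unit top eigenvector $v(s)$ can be chosen continuously (which is automatic on $\mathbb R^d$).

Write $\lambda=v^\top Gv\ge c_1$. Since $Jv\neq0$, the intrinsic restriction fails at every state. The following examples illustrate the assumptions.

*Linear-quadratic control.* With Gaussian or finite-variance Student-$t$ noise, Assumption 1 holds. Assumption 2 says that the worst perturbation of the optimal linear controller is harmful and unique up to sign.

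*One actuator.* If $m=1$, Assumption 2 holds for $\ell_2$ attacks when $|\nabla\pi^*|$ is bounded below. It holds for $\ell_\infty$ attacks when every $|\partial_i\pi^*|$ is bounded below.

*Entropy regularization.* On $\mathbb T^d$, take finitely many base actions with smooth rewards $r_i$ and smooth positive transition densities. Regard the probability vector $a$ as the action, with reward $\sum_i a_i(r_i(s)-\beta^{-1}\log a_i)$. Then $\pi^*$ is a smooth softmax policy and $\Delta(s,a)=\beta^{-1}\mathrm{KL}(a\|\pi^*(s))$, so Assumption 1 always holds.

### 4.2 The Equalizer Bellman Equation

For bounded $W$, let

$$\Delta_W(s,a)=\Delta(s,a)+\gamma\int W\,d\mathbb P(\cdot|s,a),\qquad n(g)=\arg\max_{u\in K}g\cdot u.$$

**Definition 2 (Equalizer Bellman Equation).** The unknowns are a policy $\pi$, a regret function $W$, a weight $\alpha(o)\in(0,1)$ and two perturbations $u_\pm(o)\in K$. With $s_\pm(o)=o-\epsilon u_\pm(o)$, we require at every observation $o$ that

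$$\Delta_W(s_\pm,\pi(o))=W(s_\pm),\tag{1a}$$

$$\alpha\nabla_a\Delta_W(s_+,\pi(o))+(1-\alpha)\nabla_a\Delta_W(s_-,\pi(o))=0,\tag{1b}$$

$$u_\pm=n\big(D\pi(o)^\top\nabla_a\Delta_W(s_\pm,\pi(o))\big).\tag{1c}$$

For a polytope and small $\epsilon$, (1c) reduces to $u_\pm=\pm v$.

Equations (1a) and (1c) give each state two equally damaging worst attacks. Equation (1b) makes $\pi(o)$ the best action under the posterior $(\alpha,1-\alpha)$ on $s_\pm$. It replaces the greedy step in the consistent adversarial robust operator of Li et al. (2025).

No prior appears in (1). Given a prior $\mu$, the adversary can impose the required posterior if there is an observation density $\rho\ge0$ with

$$L\rho:=(s_+)_\#(\alpha\rho)+(s_-)_\#((1-\alpha)\rho)=\mu,\tag{2}$$

where $\#$ denotes push-forward. For $\alpha=1/2$ and constant $u_\pm=\pm v$, the operator $L$ has Fourier symbol $\cos(\epsilon\,\xi\cdot v)$. Smooth priors can then be matched to every order in $\epsilon$, but the zeros of the cosine obstruct an exact match. A bias in $\alpha$ removes those zeros. The next two theorems correspond to these two situations.

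### 4.3 Existence of the Optimal Robust Policy

**Theorem 3 (Existence of ORP to Every Order).** *Suppose that Assumptions 1 and 2 hold and $\mathcal P$ is regular. For every $N\ge4$ and all sufficiently small $\epsilon$, there is a smooth deterministic stationary policy $\pi_\epsilon$, constructed without reference to $\mathcal P$, such that*

$$R_\mu(\pi_\epsilon)\le R^*_\mu+C_N\epsilon^N\qquad\text{for all }\mu\in\mathcal P.$$

The proof is in Appendix B. For exact existence, let $K$ be a polytope and define the *skew*

$$\sigma(s)=\lim_{\tau\to0}\frac1\tau\log\frac{\Delta(s+\tau v,\pi^*(s))}{\Delta(s,\pi^*(s+\tau v))}.$$

It compares the cost of mistaking $s+\tau v$ for $s$ with the cost of the opposite mistake.

**Assumption 3 (Asymmetry and Tails).** $K$ is a polytope. Possibly after replacing $v$ by $-v$, there are $\sigma_0,C_0>0$ such that

$$\int_0^T\sigma(s+tv)\,dt\ge\sigma_0T-C_0\qquad\text{for all }s\text{ and all }T\ge0.$$

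Moreover, every $\mu\in\mathcal P$ is positive and $C^2$, and for all $s$ and $t$,

$$|\partial_v\mu|+|\partial_v^2\mu|\le C_0\mu,\qquad \mu(s+tv)\le C_0e^{\sigma_0|t|/4}\mu(s).$$

The condition on $\mathcal P$ holds for translates of a Student-$t$ density. On a torus, it holds for every family that is bounded in $C^2$ and bounded away from zero.

**Theorem 4 (Existence of an Exact ORP).** *Under Assumptions 1–3, there is $\epsilon_0>0$ such that, for every $0<\epsilon\le\epsilon_0$, the equalizer Bellman equation has a Lipschitz solution satisfying*

$$R_\mu(\pi_\epsilon)=R^*_\mu=\mu W_\epsilon\qquad\text{for all }\mu\in\mathcal P.$$

*Thus the deterministic stationary policy $\pi_\epsilon$ is an ORP. Any stationary policy that is optimal for even one $\mu\in\mathcal P$ equals $\pi_\epsilon$ almost everywhere.*

The proof is in Appendix D. For an example in any dimension, take a linear-quadratic problem with Student-$t$ noise that satisfies Assumption 2 for a polytope. Put $x=a-\pi^*(s)$, and add to the reward a small multiple of $(x^\top HJv)^3$, cut off smoothly for large $x$. This leaves $V^*$ and $\pi^*$ unchanged and makes $\sigma$ a nonzero constant. In the following class, the hypotheses hold generically.

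**Corollary 5 (Generic Existence with Entropy Regularization).** *Consider an entropy-regularized MDP on $\mathbb T^d$ as in Section 4.1, with at least $d+2$ base actions. Let $K=[-v,v]$, where the coordinates of $v$ are rationally independent. Let $\mathcal P$ be bounded in $C^2$ and bounded away from zero. For an open dense set of smooth rewards, an exact ORP exists for all sufficiently small $\epsilon$.*

For $d=1$ and $v=1$, this is the usual $\epsilon$-ball adversary.

**Remark.** Against a stationary competitor, the proofs use only deterministic stationary adversaries. These existence results therefore also hold in the stationary model of Zhang et al. (2020).

### 4.4 Relation to the Bellman Optimal Policy

Let $U_0(s)=\frac12\mathbb E^{\pi^*}_s\sum_t\gamma^t\lambda(s_t)$, where the expectation is taken without attacks. Define

$$\theta_s(u)=\frac16\frac{d^3}{d\tau^3}\Delta(s,\pi^*(s+\tau u))\Big|_{\tau=0}+\gamma\frac{d}{d\tau}\int U_0\,d\mathbb P(\cdot|s,\pi^*(s+\tau u))\Big|_{\tau=0},$$

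which is odd in $u$, and put $\theta(s)=\theta_s(v(s))$.

**Theorem 6 (Price of Robustness and of Consistency).** *In the setting of Theorem 3 or Theorem 4, uniformly over $\mu\in\mathcal P$,*

$$R^*_\mu=\epsilon^2\mu U_0+O(\epsilon^4),\qquad R_\mu(\pi^*)-R^*_\mu=\epsilon^3\,\mathbb E^{\pi^*}_\mu\sum_t\gamma^t|\theta(s_t)|+O(\epsilon^4).$$

*Moreover, $\pi_\epsilon=\pi^*+O(\epsilon^2)$. Without attacks, the regret of $\pi_\epsilon$ is $O(\epsilon^4)$ and is at least $\frac{\epsilon^4}{2}\mu(\theta^2/\lambda)-O(\epsilon^5)$.*

The proof is in Appendix C. The alignment found by Li et al. thus survives at leading order, but fails at the next order when $\theta\ne0$ with positive probability.

For a closed-form example, take $K=[-1,1]$, $\Delta(s,a)=e^{s-a}-(s-a)-1$ and Student-$t$ noise. Then $\sigma=2/3$ and $\theta=-1/6$. Equation (1) is solved by a constant $W$ and

$$\pi_\epsilon(o)=o+\log\frac{\sinh\epsilon}{\epsilon}.$$

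The greedy policy for $\Delta_W$ is $\pi^*(o)=o$, so the ORP is not greedy for its own worst-case $Q$-function.

## 5. Limits of Optimal Adversarial Robustness

In this section, we examine what happens without Assumption 3 or Assumption 2. Here and in Appendix E, $\pi$ inside an exponential or a cosine denotes the number $3.14\ldots$

### 5.1 Linear-Quadratic-Gaussian Control

Let $\Delta(s,a)=\frac12(a-Js)^\top H(a-Js)$ with $H\succ0$ and $\mathcal A=\mathbb R^m$. Let $\mathcal P$ consist of all Gaussians with covariance $\Sigma\succ0$. We now allow any compact $K=-K$. Let $v$ be any maximizer of $u^\top Gu$ on $K$, with value $\lambda>0$.

**Theorem 7 (Exponentially Accurate Consistency in LQG).** *The Bellman optimal policy has robust regret $\bar R=\epsilon^2\lambda/(2(1-\gamma))$. Suppose that $\tau:=(\epsilon^2v^\top\Sigma^{-1}v)^{-1/2}\ge1$.*

1. *The defect of $\pi^*$ is at most $2.1\,e^{-\pi^2\tau^2/4}\bar R$.*
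2. *If $d=1$, $K=[-1,1]$ and $\gamma<1/2$, every policy has defect at least $1.9\,(1-2\gamma)\,e^{-\pi^2\tau^2/4}\bar R$.*

For instance, suppose that the noise is isotropic and the $\ell_2$ budget is half its per-coordinate standard deviation. In every dimension, no defense can remove more than $0.011\%$ of the damage done to $\pi^*$. The second statement shows that Theorem 3 cannot be made exact under its own hypotheses.

### 5.2 Necessity of a Nondegenerate Attack Direction

**Proposition 8 (Polynomial Defect at a Critical Point).** *Let $\mathcal S=\mathcal A=\mathbb R$, $K=[-1,1]$, $\gamma=0$ and $\Delta(s,a)=(a-\pi^*(s))^2$, where $\pi^*(s)=s^2$ on $[-5,5]$. There is a regular family of two densities for which every policy has defect at least $c\epsilon^6$ for small $\epsilon$.*

We may extend $\pi^*$ so that Assumption 1 holds and $G$ vanishes only at the origin. Degeneracy at a single state can therefore destroy the conclusion of Theorem 3.

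## 6. Conclusion and Future Work

We have shown that deterministic stationary ORPs can exist against adversaries that change the optimal action at every state, and we have identified the equation they satisfy. Except in Theorem 7, the results concern small budgets, with constants depending on the problem. We have not proved exact existence for Euclidean attacks in dimension $d\ge2$, nor determined the defect when the worst direction switches between regions. Learning the solution of (1) from samples is a further open question.

## Appendix A. A Verification Lemma

In Appendices B–D, $\epsilon$ is sufficiently small, and the constants $c,C>0$ do not depend on $\epsilon$, the state or $\mu\in\mathcal P$.

**Lemma 9.** *Let $W$ be bounded and measurable, and let $\eta\ge0$.*

1. *If a deterministic stationary $\pi$ satisfies $\Delta_W(s,\pi(o))\le W(s)+\eta$ for all $s$ and $o\in B_\epsilon(s)$, then $R_\mu(\pi)\le\mu W+\eta/(1-\gamma)$.*
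2. *Let $\nu_\pm(s)\in B_\epsilon(s)$ be measurable. Suppose that every decision rule $k$ used by a policy $\pi$ satisfies*
$$\int\mu(ds)\max_\pm\int\Delta_W(s,a)\,k(da|\nu_\pm(s))\ge\mu W-\eta\qquad\text{for all }\mu\in\mathcal P.\tag{3}$$
*Then $R_\mu(\pi)\ge\mu W-\eta/(1-\gamma)$ for all $\mu\in\mathcal P$.*

**Proof.** Since $W$ is bounded, telescoping gives

$$\mathbb E\sum_t\gamma^t\Delta(s_t,a_t)=\mu W+\sum_t\gamma^t\,\mathbb E[\Delta_W(s_t,a_t)-W(s_t)].\tag{4}$$

This proves the first statement. For the second, let the adversary choose the maximizing sign in (3) at each step. Conditional on all earlier states, observations and actions, the decision rule is fixed and the law of $s_t$ belongs to $\mathcal P$. Each expectation on the right of (4) is therefore at least $-\eta$. ∎

## Appendix B. Proof of Existence to Every Order

### B.1 Approximate Solutions

Write $\pi=\pi^*+\epsilon w$, $W=\epsilon^2U$ and $z=(w,\alpha,u_+,u_-,U)$. Let

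$$P_xU(s)=\int U\,d\mathbb P(\cdot|s,\pi^*(s)+x).$$

By Assumption 1, each derivative of this function in $(s,x)$ is bounded by a constant times $\|U\|_\infty$. Define

$$\Phi_U(s,y)=\epsilon^{-2}\Delta_W(s,\pi^*(s)+\epsilon y)=\int_0^1(1-t)\,y^\top\tilde\Delta_{xx}(s,t\epsilon y)\,y\,dt+\gamma P_{\epsilon y}U(s),$$

$$y_\pm(o)=w(o)+\int_0^1J(o-t\epsilon u_\pm)u_\pm\,dt,\qquad g_\pm=\nabla_y\Phi_U(s_\pm,y_\pm).$$

Then $\pi(o)=\pi^*(s_\pm)+\epsilon y_\pm$, and (1) becomes $F_\epsilon(z)=0$, with components

$$F^1_\pm=\Phi_U(s_\pm,y_\pm)-U(s_\pm),\qquad F^2=\alpha g_++(1-\alpha)g_-,$$

$$F^3_\pm=u_\pm-n\big((J+\epsilon Dw)^\top g_\pm\big).$$

For the ball, $n(g)=g/|g|$. For a polytope, $n=\pm v$ on a uniform neighborhood of $\pm Gv$, because $|v^\top Gu|\le\sqrt{\lambda(\lambda-c_1)}$ at all other vertices. The formulas therefore extend smoothly to $\epsilon=0$, where

$$z_0=(0,\tfrac12,v,-v,U_0)$$

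is a solution, since $U_0=\lambda/2+\gamma P_0U_0$. For the ball, the spectral gap makes all derivatives of $v$ bounded.

We write $O_\infty(\epsilon^j)$ for smooth functions whose $C^k$ norm is $O(\epsilon^j)$ for every $k$.

**Lemma 10.** *For every $N\ge4$ there is $z=z_0+\epsilon z_1+O_\infty(\epsilon^2)$ with $F_\epsilon(z)=O_\infty(\epsilon^N)$. The function $z_1$ is bounded with all its derivatives and does not depend on $\epsilon$ or $N$. Moreover, $|u_\pm|=1$ for the ball and $u_\pm=\pm v$ for a polytope.*

**Proof.** We first invert $M=DF_0(z_0)$. Put $e=HJv$ and $n'=Dn(\pm Gv)$. Thus $n'=0$ for a polytope and $n'=(I-vv^\top)/\lambda$ for the ball. The rows of $M\,\delta z$ are

$$\begin{aligned}
&\pm e\cdot\delta w\pm Gv\cdot\delta u_\pm-(I-\gamma P_0)\delta U,\\
&H\delta w+\tfrac12HJ(\delta u_++\delta u_-)+2e\,\delta\alpha,\\
&(I-n'G)\delta u_\pm-n'J^\top H\delta w.
\end{aligned}$$

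By Assumption 2, $I-n'G$ has a uniformly bounded inverse. The matrix $E=(I-n'G)^{-1}n'$ is symmetric, positive semidefinite and annihilates $Gv$.

Prescribe the values of all rows. The last row gives $\delta u_\pm=EJ^\top H\delta w$ plus known terms, so $Gv\cdot\delta u_\pm$ is known. The sum and difference of the first pair then determine $(I-\gamma P_0)\delta U$ and $e\cdot\delta w$. The middle row determines $(H+HJEJ^\top H)\delta w+2e\,\delta\alpha$.

The matrix in parentheses is uniformly positive definite, and $|e|\ge c$, so these equations determine $(\delta w,\delta\alpha)$. Finally, $I-\gamma P_0$ is invertible on bounded functions, and hence on every $C^k$ because $P_0$ smooths. Thus $M^{-1}$ is bounded on every $C^k$.

Next, let $z'$ and $\zeta'$ be bounded with all their derivatives. Near $\epsilon=a=b=0$, the map

$$(\epsilon,a,b,o)\mapsto F_\epsilon(z_0+az'+b\zeta')(o)$$

is smooth, with derivative bounds depending only on those of $z'$ and $\zeta'$ and on the problem. Taylor's formula gives $F_\epsilon(z_0)=O_\infty(\epsilon)$. For $z=z_0+O_\infty(\epsilon)$ and $\zeta=O_\infty(\epsilon^j)$ with $j\ge1$, it also gives

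$$F_\epsilon(z+\zeta)=F_\epsilon(z)+M\zeta+O_\infty(\epsilon^{j+1}).$$

Starting from $z_0$, each step $z\leftarrow z-M^{-1}F_\epsilon(z)$ therefore gains one power of $\epsilon$. After $N-1$ steps we obtain the claimed expansion, with $z_1=-M^{-1}\partial_\epsilon F_\epsilon(z_0)|_{\epsilon=0}$. Finally, replace $u_\pm$ by $u_\pm-F^3_\pm$, which lies in the range of $n$. This changes $z$ and $F_\epsilon(z)$ by $O_\infty(\epsilon^N)$. ∎

### B.2 Best Responses

To serve both existence proofs, we call $z$ *admissible with residual $\eta$* in either of two cases.

- $z$ is given by Lemma 10, and $\eta=\epsilon^N$.
- $K$ is a polytope, $u_\pm=\pm v$, $F^1_\pm=F^2=0$ and $\eta=0$. In addition, $z$ is within $O(\epsilon^3)$ of a solution from Lemma 10 in the norm $\|f\|_X=\|f\|_\infty+\mathrm{Lip}(f)$.

In both cases $0\le W\le C\epsilon^2$. The maps $o\mapsto s_\pm(o)$ are diffeomorphisms, and their inverses $\nu_\pm=\mathrm{id}+O_\infty(\epsilon)$ satisfy $\nu_\pm(s)\in B_\epsilon(s)$.

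**Lemma 11.** *For admissible $z$, we have $\Delta_W(s,\pi(o))\le W(s)+C\eta$ for all $o\in B_\epsilon(s)$.*

**Proof.** For $u\in K$,

$$\lambda-u^\top Gu\ge c\,\mathrm{dist}(u,\{\pm v\})^p,\tag{5}$$

with $p=2$ for the ball, by the spectral gap, and $p=1$ for a polytope. For the latter, write $u=\pm tv+(1-t)u'$, with $t\in[0,1]$ and $u'$ in the convex hull of $0$ and the other vertices. Convexity gives $\lambda-u^\top Gu\ge(1-t)c_1$.

Let $\psi_s(u)=\epsilon^{-2}\Delta_W(s,\pi(s+\epsilon u))$. On a bounded neighborhood of $K$,

$$\psi_s(u)=\tfrac12u^\top G(s)u+\gamma P_0U(s)+O(\epsilon).$$

The error is $O(\epsilon)$ in Lipschitz norm, and in $C^2$ when $z$ comes from Lemma 10. At $\hat u_\pm=u_\pm(\nu_\pm(s))$, we have $\psi_s(\hat u_\pm)=U(s)+O(\eta)$.

For a polytope, (5) shows that $\psi_s$ attains its maximum at one of $\hat u_\pm=\pm v$, which proves the claim.

For the ball, (5) places a maximizer $u^*$ within $O(\sqrt\epsilon)$ of one of $\pm v$. First-order optimality makes it a zero of $\Xi(u)=u-n(\nabla\psi_s(u))$. On that neighborhood $D\Xi=I-n'G+O(\sqrt\epsilon)$, while $\Xi(\hat u_\pm)=F^3_\pm(\nu_\pm(s))=O(\eta)$. Hence $|u^*-\hat u_\pm|=O(\eta)$ for the corresponding sign, and $\psi_s(u^*)\le U(s)+C\eta$. ∎

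**Lemma 12.** *Let $z$ be admissible and let $\rho\ge0$ be integrable. For every density $\mu$ and decision rule $k$, the left side of (3) is at least*

$$\mu W-C\eta\|\rho\|_1-\|L\rho-\mu\|_1+c\iint\min\{|a-\pi(o)|^2,1\}\,k(da|o)\,\rho(o)\,do.$$

**Proof.** Let $\bar\Delta=\min\{\Delta_W,1\}$. We claim that for all $o$ and $a$,

$$\begin{aligned}\alpha\bar\Delta(s_+,a)+(1-\alpha)\bar\Delta(s_-,a)\ge{}&\alpha W(s_+)+(1-\alpha)W(s_-)\\&-C\eta+c\min\{|a-\pi(o)|^2,1\}.\end{aligned}\tag{6}$$

On a sufficiently small fixed ball around $\pi(o)$, the truncation is inactive and the left side is uniformly strongly convex. Indeed, $H\succeq2c_0I$, and the continuation term has Hessian $O(\epsilon^2)$. At $\pi(o)$, its value is $\alpha W(s_+)+(1-\alpha)W(s_-)+O(\eta)$ and its gradient is $\epsilon F^2=O(\eta)$. This proves (6) on the ball. Outside it, both costs exceed a positive constant by Assumption 1, whereas $W=O(\epsilon^2)$.

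Put $\ell(s)=\max_\pm\int\bar\Delta(s,a)\,k(da|\nu_\pm(s))$. Since $|\ell-W|\le1$,

$$\mu(\ell-W)\ge\int\rho\,\big[\alpha(\ell-W)(s_+)+(1-\alpha)(\ell-W)(s_-)\big]\,do-\|L\rho-\mu\|_1.$$

As $\nu_\pm(s_\pm(o))=o$, we have $\ell(s_\pm)\ge\int\bar\Delta(s_\pm,a)\,k(da|o)$. Applying (6) completes the proof. ∎

### B.3 Proof of Theorem 3

Take $z$ from Lemma 10. By Lemmas 9, 11 and 12, it suffices to find, for each $\mu\in\mathcal P$, a function $\rho\ge0$ with $\|L\rho-\mu\|_1=O(\epsilon^N)$. The norm $\|\rho\|_1$ is then bounded because $L$ preserves mass.

A change of variables gives $Lf=\sum_\pm b_\pm\,f\circ\nu_\pm$, with $b_\pm=\frac12+O_\infty(\epsilon)$. Taylor expansion of $f$ yields

$$L=I+\epsilon\mathcal D+\mathcal R,\qquad\|\mathcal Rf\|_1\le C\epsilon^N\|D^Nf\|_1,$$

where $\mathcal D$ is a differential operator of order less than $N$ with $O_\infty(1)$ coefficients. The remainder bound holds because the maps $s\mapsto s+t(\nu_\pm(s)-s)$, for $0\le t\le1$, are diffeomorphisms with Jacobian near one.

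Set $\tilde\rho=\sum_{j=0}^{N-1}(-\epsilon\mathcal D)^j\mu$. All derivatives of $\mu$ vanish almost everywhere on $\{\mu=0\}$, so regularity bounds their $L^1$ norms. Therefore

$$\|L\tilde\rho-\mu\|_1=\|\mathcal R\tilde\rho-(-\epsilon\mathcal D)^N\mu\|_1=O(\epsilon^N).$$

Moreover, $|\tilde\rho-\mu|\le C\epsilon\Lambda\mu$ almost everywhere, where $\Lambda=\sum_{j=0}^{N^2}|D^j\mu/\mu|$. The negative part of $\tilde\rho$ thus vanishes unless $C\epsilon\Lambda>1$, and is at most $(C\epsilon\Lambda)^N\mu$. By regularity, its integral is $O(\epsilon^N)$. Since $L$ does not increase $L^1$ norms, $\rho=\max\{\tilde\rho,0\}$ has the required property. ∎

## Appendix C. Proof of the Expansions

### C.1 Proof of Theorem 6

Let $z$ be admissible. Appendix D shows that this covers the solution in Theorem 4. Write $w_1$ and $\alpha_1$ for the corresponding components of $z_1$. Since $\pi=\pi^*+\epsilon^2w_1+O(\epsilon^3)$ and $U=U_0+O(\epsilon)$, Taylor expansion gives

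$$\psi_s(u)=\tfrac12u^\top Gu+\gamma P_0U(s)+\epsilon\big[(HJu)\cdot w_1+\theta_s(u)\big]+O(\epsilon^2).\tag{7}$$

The points $\hat u_\pm$ either equal $\pm v$ or are unit vectors within $O(\epsilon)$ of the eigenvectors $\pm v$. Hence $\hat u_\pm^\top G\hat u_\pm=\lambda+O(\epsilon^2)$, and (7) gives, for both signs,

$$U=\lambda/2+\gamma P_0U\pm\epsilon(e\cdot w_1+\theta)+O(\epsilon^2).$$

Subtracting and adding these identities yields

$$e\cdot w_1=-\theta,\qquad U=U_0+O(\epsilon^2).\tag{8}$$

As $R^*_\mu=\mu W+O(\epsilon^4)$, the first expansion follows.

For $\pi^*$, take $U=U_0+\epsilon(I-\gamma P_0)^{-1}|\theta|$. Formula (7) holds with $w_1=0$. By (5), both $\max_K\psi_s$ and $\max_\pm\psi_s(\pm v)$ equal

$$\lambda/2+\gamma P_0U+\epsilon|\theta|+O(\epsilon^2)=U+O(\epsilon^2).$$

Lemma 9, with $\nu_\pm(s)=s\pm\epsilon v(s)$, gives $R_\mu(\pi^*)=\epsilon^2\mu U+O(\epsilon^4)$. This is the second expansion.

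Finally, $\Delta(s,\pi_\epsilon(s))=\frac{\epsilon^4}{2}w_1^\top Hw_1+O(\epsilon^5)$. By (8) and Cauchy–Schwarz, $w_1^\top Hw_1\ge\theta^2/\lambda$. Summing over time gives the upper bound without attacks, and time zero gives the lower bound. ∎

### C.2 The Bias of the Posterior

**Lemma 13.** *For a polytope, $\alpha_1=\frac14(\sigma+\partial_v\log\lambda)$.*

**Proof.** Take $z$ from Lemma 10, fix $o$, and let $\varphi(t,\tau)=\Delta(o+tv,\pi^*(o+\tau v))$. This function and its gradient vanish on the diagonal, so for some $p$ and $q$,

$$\varphi(t,\tau)=\tfrac12(\tau-t)^2(\lambda+pt+q\tau)+\text{terms of order four}.$$

It follows that $\partial_v\lambda=p+q$ and $\sigma=(p-q)/\lambda$. Also $\theta=q/2+b$, where $b$ is the second term in the definition of $\theta$. By (8),

$$\nabla_a\Delta_W(o\mp\epsilon v,\pi(o))\cdot Jv=\varphi_\tau(\mp\epsilon,0)+\epsilon^2(e\cdot w_1+b)+O(\epsilon^3)=\pm\epsilon\lambda-\epsilon^2p+O(\epsilon^3).$$

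Equation (1b) holds up to $O(\epsilon^5)$. Hence $2\alpha_1\lambda=p$, which is the claim. ∎

## Appendix D. Proof of Exact Existence

### D.1 Inverting the Averaging Operators

Put $h=\epsilon v$ and

$$L_\pm\xi(s)=(\alpha\xi)(s\pm h)+((1-\alpha)\xi)(s\mp h).$$

The operator $L_+$ is $L$ from (2), while $L_-$ arises in linearizing (1a).

**Lemma 14.** *Suppose that Assumptions 1–3 hold and $\alpha=\frac12+\epsilon\alpha_1+O(\epsilon^2)$ uniformly. Let $\mu$ be the constant $1$ or a density in $\mathcal P$. In the norm $\sup|\xi|/\mu$, both $L_\pm$ are invertible, with $\|L_\pm^{-1}\|\le C/\epsilon$.*

**Proof.** Let $\kappa=(1-\alpha)/\alpha$, so that $\log\kappa=-4\epsilon\alpha_1+O(\epsilon^2)$. With $\zeta=\alpha\xi$,

$$L_\pm\xi(o\mp h)=(I+T)\zeta(o),\qquad T\zeta(o)=(\kappa\zeta)(o\mp2h).$$

A Riemann sum estimate, Lemma 13, Assumption 3 and the boundedness of $\log\lambda$ give

$$\sum_{j=1}^k\log\kappa(o\mp2jh)=-2\int_0^{2k\epsilon}\alpha_1(o\mp tv)\,dt+O(k\epsilon^2)\le-\sigma_0k\epsilon+C+Ck\epsilon^2.$$

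Over these $k$ steps, the weight $\mu$ grows by a factor of at most $Ce^{\sigma_0k\epsilon/2}$. Hence $\|T^k\|\le Ce^{-\sigma_0k\epsilon/4}$. The series $\sum_k(-T)^k$ therefore inverts $I+T$ and has norm at most $C/\epsilon$. ∎

### D.2 Proof of Theorem 4

Take $z$ from Lemma 10 with $N=4$, and freeze $u_\pm=\pm v$. Let $X$ be the space of bounded Lipschitz functions. Regard $F=(F^1_+,F^1_-,F^2)$ as a map of $(w,\alpha,U)\in X^{m+2}$ into $X^{m+2}$. It is built from fixed translations, smooth pointwise maps and the smoothing operator $P$. Its first two derivatives are therefore bounded near $z_0$, uniformly in $\epsilon$. Also $\|F(z)\|_X=O(\epsilon^4)$.

*Step 1: two further inverse bounds.* We have

$$\|L_-^{-1}g\|_\infty\le C\|g\|_X,\qquad\|L_-^{-1}g\|_X\le C\epsilon^{-1}\|g\|_X.\tag{9}$$

The first follows from Lemma 14, because $L_-^{-1}g=g-L_-^{-1}(L_-g-g)$ and $\|L_-g-g\|_\infty\le C\epsilon\|g\|_X$. For the second, subtract the equation $L_-\xi=g$ from a translate of itself. Lemma 14 then gives

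$$\mathrm{Lip}(\xi)\le C\epsilon^{-1}\big(\mathrm{Lip}(g)+2\,\mathrm{Lip}(\alpha)\|\xi\|_\infty\big).$$

*Step 2: the linearized equation.* Let $\bar g=g_+-g_-=2e+O_\infty(\epsilon)$. Then

$$g_+=(1-\alpha)\bar g+F^2,\qquad g_-=-\alpha\bar g+F^2.$$

Delete the terms $F^2\cdot\delta w$ from the first two rows of $DF(z)$, and call the result $M_\epsilon$. Thus $\|M_\epsilon-DF(z)\|=O(\epsilon^4)$. With $\xi=\bar g\cdot\delta w$, the equation $M_\epsilon\delta z=f=(f_+,f_-,f_2)$ reads

$$\begin{aligned}
((1-\alpha)\xi)(s+h)-(I-\gamma P_0-\epsilon S_+)\delta U(s)&=f_+(s+h),\\
-(\alpha\xi)(s-h)-(I-\gamma P_0-\epsilon S_-)\delta U(s)&=f_-(s-h),\\
\bar H\delta w+\bar g\,\delta\alpha+\epsilon S_2\delta U&=f_2.
\end{aligned}\tag{10}$$

Here $\bar H=H+O_\infty(\epsilon)$. The operators $S_\pm$ come from $\gamma(P_{\epsilon y_\pm}-P_0)/\epsilon$, and $S_2$ comes from $\gamma\nabla_xP_x$. By Assumption 1, all three are uniformly bounded from the supremum norm to $X$.

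Subtracting the first two rows gives

$$\xi=L_-^{-1}\big[f_+(\cdot+h)-f_-(\cdot-h)\big]-\epsilon L_-^{-1}(S_+-S_-)\delta U.\tag{11}$$

By the first bound in (9), the last term has supremum at most $C\epsilon\|\delta U\|_\infty$. Substituting (11) into the first row gives an equation for $\delta U$ whose operator is $I-\gamma P_0+O(\epsilon)$ in the supremum norm. It has a unique bounded solution, with $\|\delta U\|_\infty\le C\|f\|_X$.

The second bound in (9) now gives $\|\xi\|_X\le C\epsilon^{-1}\|f\|_X$. The first row of (10) gives the same bound for $\|\delta U\|_X$. Finally, the third row and $\bar g\cdot\delta w=\xi$ form a uniformly invertible pointwise system for $(\delta w,\delta\alpha)$. Hence $\|M_\epsilon^{-1}\|\le C/\epsilon$.

*Step 3: an exact solution.* The map $\zeta\mapsto\zeta-M_\epsilon^{-1}F(z+\zeta)$ sends $0$ to a point of norm $O(\epsilon^3)$. Its derivative has norm at most $C\epsilon^{-1}(\epsilon^4+\|\zeta\|_X)$. It is therefore a contraction of a ball of radius $C'\epsilon^3$. Its fixed point gives an admissible solution with residual zero, which we use from now on.

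*Step 4: an exact attack.* For $\mu\in\mathcal P$ and $b=\alpha-\frac12$,

$$(L_+\mu-\mu)(s)=\tfrac12[\mu(s+h)+\mu(s-h)]-\mu(s)+(b\mu)(s+h)-(b\mu)(s-h).$$

Since $\|b\|_X=O(\epsilon)$, Assumption 3 bounds this in absolute value by $C\epsilon^2\mu(s)$. By Lemma 14,

$$\rho:=\mu-L_+^{-1}(L_+\mu-\mu)=(1+O(\epsilon))\,\mu>0,\qquad L_+\rho=\mu.$$

Lemmas 9, 11 and 12 with $\eta=0$ now give $R_\mu(\pi_\epsilon)\le\mu W\le R^*_\mu$.

For uniqueness, suppose that a policy's first decision rule differs from $\pi_\epsilon$ on a set of positive measure. The last term in Lemma 12 is then positive, so (4) gives regret strictly greater than $\mu W$. ∎

### D.3 Proof of Corollary 5

Write $p=\pi^*$ and $\psi_i=\partial_v\log p_i$. Assumption 2 says that $\partial_vp$ never vanishes. Expanding the two KL divergences to third order gives

$$\sigma=-\frac{\sum_ip_i\psi_i^3}{3\sum_ip_i\psi_i^2}=:\mathcal L(p,\partial_vp).$$

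By Weyl's equidistribution theorem, averages of a continuous function along $s+tv$ converge uniformly to its integral over the torus. Assumption 3 thus holds whenever $\int\sigma\ne0$. Both conditions are open, because the Bellman equation makes $p$ depend continuously on the rewards in $C^1$.

To prove density, we may perturb $p$ directly. Adding $\beta^{-1}\log(\tilde p_i/p_i)$ to $r_i$ preserves $V^*$ and makes $\tilde p$ optimal. Thom's jet transversality theorem (Hirsch, 1976) implies that a dense set of smooth maps has first jet avoiding a given submanifold of codimension greater than $d$. The condition $\partial_vp=0$ has codimension at least $d+1$, so Assumption 2 holds densely.

Suppose that $\int\mathcal L(p,\partial_vp)$ vanished on a neighborhood of such a $p$. Take its second variation along $\chi(s)\cos(\omega s_1)\zeta$, where $\chi$ is smooth, $\zeta$ is tangent to the simplex, and $\omega$ is a frequency of the torus. Dividing by $\omega^2$ and letting $\omega\to\infty$ shows that the Hessian of $\mathcal L$ in its second argument vanishes at every $(p(s),\partial_vp(s))$.

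The same holds for all nearby maps, so $\mathcal L(p(0),\cdot)$ is affine on an open set. Hence $\sum p_i\psi_i^2$ divides $\sum p_i\psi_i^3$ as a polynomial on $\{\sum p_i\psi_i=0\}$, where $p=p(0)$.

Choose a nonzero complex $\psi$, supported on three coordinates, with $\sum p_i\psi_i=\sum p_i\psi_i^2=0$. Then $\sum p_i\psi_i^3=0$ as well. The Vandermonde determinant forces the total weight of each nonzero value of $\psi$ to vanish. This contradicts $p_i>0$. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 7

Under $\pi^*$, a perturbation $\epsilon u$ costs exactly $\epsilon^2u^\top Gu/2$, which gives $\bar R$.

*Reduction to one dimension.* Under $\mu\in\mathcal P$, write $s=s_\perp+t\epsilon v$, where $t\sim N(0,\tau^2)$ is independent of $s_\perp$. Condition on $s_\perp$, and put $\hat t=(Jv)^\top H(a-Js_\perp)/(\epsilon\lambda)$. Cauchy–Schwarz gives $\Delta(s,a)\ge\frac{\epsilon^2\lambda}2(\hat t-t)^2$.

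For a decision rule, let $\ell(t)$ be the larger root-mean-square error of $\hat t$ at the two observations $t\pm1$. Minkowski's inequality gives

$$\ell(o-1)+\ell(o+1)\ge2.\tag{12}$$

*Theta functions.* Let $p$ be the density of $t$ and let $\omega=e^{-\pi^2\tau^2/8}\le0.292$. Poisson summation gives

$$\Theta_0(t):=\sum_{k\in\mathbb Z}p(t+2k)=\tfrac12+\sum_{j=2,4,\dots}\omega^{j^2}\cos\tfrac{j\pi t}2,$$

$$\Theta_1(t):=\sum_{k\in\mathbb Z}(-1)^kp(t+2k)=\sum_{j=1,3,\dots}\omega^{j^2}\cos\tfrac{j\pi t}2.$$

The function $b=\Theta_1/\Theta_0$ is even and satisfies $b(t+2)=-b(t)$. The series give

$$0.49\le\Theta_0\le0.51,\qquad|\Theta_1|\le1.001\,\omega,\qquad|\Theta_0'|\le0.023,\qquad|\Theta_1'|\le0.46.$$

Thus $|b|\le2.05\,\omega$ and $|b'|<1$. By periodization and orthogonality,

$$\delta:=\mathbb E\,b=\mathbb E\,b^2=\int_0^2\Theta_1^2/\Theta_0\in[1.9\,\omega^2,\ 2.1\,\omega^2].$$

*Proof of the first statement.* Put $\tilde p=p(1-b)$ and

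$$y(o)=\sum_{k\ge0}(-1)^k\tilde p(o+1+2k).$$

Then $y(t-1)+y(t+1)=\tilde p(t)$. Since $\tilde p$ is even and $\sum_{k\in\mathbb Z}(-1)^k\tilde p(t+2k)=0$, the function $y$ is even.

For $o\ge0$, the numbers $p_k=p(o+1+2k)$ satisfy $p_{k+1}\le e^{-4/\tau^2}p_k$. Pairing consecutive terms gives

$$y(o)\ge\big(\tanh(2/\tau^2)-\|b\|_\infty\big)\sum_{k\ge0}p_k\ge0.$$

The last inequality uses $\tanh(2/\tau^2)\ge0.96/\tau^2$ and $2.05\,\omega\le0.6/\tau^2$, both valid for $\tau\ge1$.

Multiplying (12) by $y$ and integrating gives $\mathbb E[(1-b)\ell]\ge2\int y=1-\delta$. As $\mathbb E(1-b)^2=1-\delta$, Cauchy–Schwarz yields $\mathbb E\,\ell^2\ge1-\delta$. Lemma 9, with $W=\bar R$ and $\eta=\delta\epsilon^2\lambda/2$, now gives $R^*_\mu\ge(1-\delta)\bar R$.

*Proof of the second statement.* Given $\mu$, use the estimate $\hat t(o)=o-b(o-1)$ at time zero and $\pi^*$ afterwards. This estimate is increasing in $o$. Its worst error at $t$ is therefore attained at $o=t\pm1$, and equals $1-b(t)$. Thus $R^*_\mu\le\bar R-\eta$.

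Conversely, fix a policy. By (12), its first decision rule satisfies $\ell(t)^2+\ell(t+2)^2\ge2$. For one of two priors whose means differ by $2\epsilon$, the first step therefore costs at least $\epsilon^2\lambda/2$. Every later step can be made to cost at least $\epsilon^2\lambda/2-\eta$. For that prior,

$$R_\mu(\pi)-R^*_\mu\ge\eta-\frac{\gamma\eta}{1-\gamma}=(1-2\gamma)\,\delta\bar R.\qquad∎$$

### E.2 Proof of Proposition 8

Choose even regular densities $\mu_0$ and $\mu_1$ supported in $[-4,4]$. Let $\mu_1$ be a positive constant on $[-3,3]$. Let $\mu_0$ vanish on $[-1,1]$ and be positive on $[3/2,3]$. Take every transition law to be $\mu_0$, and put $\ell_0(s)=2\epsilon|s|$.

*Upper bounds.* Suppose that a continuous $\ell$ satisfies $\ell(s)+\ell(s')\ge|s^2-s'^2|$ whenever $|s-s'|\le2\epsilon$. Then the rule $o\mapsto\max_{|s-o|\le\epsilon}(s^2-\ell(s))$ errs by at most $\ell(s)$ at each $s\in[-4,4]$. Take

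$$\ell(s)=\ell_0(s)+x\epsilon^3b(s/\epsilon),\qquad b(t)=\cos\tfrac{\pi t}2-\cos\tfrac{3\pi t}2,\qquad0\le x\le1.$$

By evenness, it suffices to check $0\le s'\le s\le s'+2\epsilon$. There $\ell_0$ has slack $(s+s')(2\epsilon-s+s')$, which is at least $\epsilon$ times the smaller factor. Since $b(0)=0$ and $b(t+2)=-b(t)$, the perturbation changes $\ell(s)+\ell(s')$ by at most $C\epsilon^2$ times that factor. Thus $\ell$ is feasible for small $\epsilon$.

Integration by parts gives $\int|s|\cos(\xi s)\,d\mu_1=-2\mu_1(0)\xi^{-2}+O(\xi^{-3})$, so $\int|s|\,b(s/\epsilon)\,d\mu_1\le-c\epsilon^2$. Choosing $x=0$ for $\mu_0$ and a small fixed $x>0$ for $\mu_1$, we obtain, for some $c_2>0$,

$$R^*_{\mu_0}\le\mu_0\ell_0^2,\qquad R^*_{\mu_1}\le\mu_1\ell_0^2-c_2\epsilon^6.\tag{13}$$

*Lower bound.* Fix $t\in(0,1/2]$ and let $\mu=(1-t)\mu_0+t\mu_1$, which is regular by convexity. Put

$$g(s)=2\epsilon s\mu(s),\qquad y_0=\tfrac12\big(g-\tfrac{\epsilon^2}2g''+\tfrac{5\epsilon^4}{24}g''''\big).$$

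Then $y_0(s-\epsilon)+y_0(s+\epsilon)=g(s)+O(\epsilon^7)$, and $y_0(o)=\epsilon\mu(0)o$ on $[-1,1]$. As in Appendix B.3, the negative part of $y_0$ on $[1,\infty)$ has integral $O(\epsilon^7)$.

Let $\omega=-y_0$ on $[-\epsilon,\epsilon)$, extended by $\omega(o+2\epsilon)=-\omega(o)$. Let $\chi$ be a smooth cutoff that decreases from $1$ to $0$ on $[2,5/2]$. Define $y=\max\{y_0,0\}+\chi\omega$ on $[\epsilon,\infty)$ and $y=0$ elsewhere. Since $|\omega|\le\epsilon^2\mu(0)$, we have $y\ge0$ for small $\epsilon$. On $s\ge0$,

$$y(s-\epsilon)+y(s+\epsilon)=g(s)+E_1(s)+E_2(s),$$

where $\|E_1\|_1=O(\epsilon^7)$ and $|E_2|\le Ct\epsilon^3\mathbf 1_{[3/2,3]}$, with $C$ independent of $t$.

For any decision rule, let $\ell(s)$ be its larger root-mean-square error at the observations $s\pm\epsilon$, truncated at $20\epsilon$. Put $f=\ell-\ell_0$. Minkowski's inequality gives $f(o-\epsilon)+f(o+\epsilon)\ge0$ on $[\epsilon,4]$, which contains the support of $y$. Hence $\int_0^\infty f\,(g+E_1+E_2)\ge0$, and

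$$\begin{aligned}\int_0^\infty(\ell^2-\ell_0^2)\,d\mu&=2\int_0^\infty fg+\int_0^\infty f^2\,d\mu\\&\ge\int_{3/2}^3\big(cf^2-Ct\epsilon^3|f|\big)-O(\epsilon^8)\ \ge\ -C't^2\epsilon^6-O(\epsilon^8).\end{aligned}$$

Here $c$ and $C'$ are independent of $t$. The same bound holds on the negative half-line. Together with (13), it shows that every policy's average excess regret, with weights $1-t$ and $t$ on $\mu_0$ and $\mu_1$, is at least $(c_2t-2C't^2)\epsilon^6-O(\epsilon^8)$. A sufficiently small fixed $t$ completes the proof. ∎

## References

- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.
- E. Dohmatob, M. Scetbon. Robust linear regression: Phase-transitions and precise tradeoffs for general norms. arXiv:2308.00556, 2023.
- J. C. Ely, J. Hörner, W. Olszewski. Belief-free equilibria in repeated games. *Econometrica*, 2005.
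- M. W. Hirsch. *Differential Topology*. Springer, 1976.
- B. G. Kaplowitz, D. Bohnet Zurcher, A. Agrawal, T. Jafari, C. Schroeder de Witt, P. W. Goldberg. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- B. D. Lee, T. T. C. K. Zhang, H. Hassani, N. Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415, 2023.
- H. Li et al. Towards optimal adversarial robust Q-learning with Bellman infinity-error. *ICML*, 2024.
- H. Li, Z. Zhang, W. Luo, C. Han, J. Lv, T. Guo, Y. Hu. Towards optimal adversarial robust reinforcement learning with infinity measurement error. arXiv:2502.16734, 2025.
- H. Li et al. On the tension between optimality and adversarial robustness in policy optimization. *ICLR*, 2026. arXiv:2512.01228.
- J. Peng, Y. Yang. Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402, 2024.
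- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, D. Kuhn. Distributionally robust linear quadratic control. *NeurIPS*, 2023.
- Y. Xing, R. Zhang, G. Cheng. Adversarially robust estimate and risk analysis in linear regression. *AISTATS*, 2021.
- H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.
- H. Zhang, H. Chen, D. Boning, C.-J. Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. *ICLR*, 2021.
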